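# Zeroth-Order Minimax Optimization with a Regularized Quadratic Dual: Iterated-Logarithm Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order (ZO) method of An et al. solves regularized nonconvex minimax problems with a number of function values linear in the dual dimension $d_y$. Its output, however, has only $d_x$ coordinates. We study how far this dependence can be reduced at a fixed accuracy $\epsilon$, when values are exact and the smooth part is quadratic in the dual variable.

For every separable convex dual regularizer minimized at the origin, $\mathcal O(d_y/\log\log\cdots\log(d_y/d_x))$ queries suffice. The number of logarithms depends on $\epsilon$ but not on the dimensions. This rate is intrinsic. For a suitably scaled $\ell_1$ penalty or box constraint and $\sqrt{d_y}\lesssim d_x\ll d_y$, every randomized adaptive algorithm obeys a lower bound of the same form. In the strongly concave case with fixed problem parameters, both bounds contain $\Theta(\log(1/\epsilon))$ logarithms. By contrast, a power of $d_y/d_x$ can be saved without a regularizer, and some polytope constraints force linear dependence.

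## 1 Introduction

We study the regularized problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\{g(x)+f(x,y)-h(y)\}.\tag{1}$$

The convex functions $g$ and $h$ are known. The smooth function $f$ is concave in $y$ and is available only through its values. Write $\Phi(x)=\max_y\{f(x,y)-h(y)\}$ and $\psi=g+\Phi$.

An et al. [1] seek an $\epsilon$-stationary point of $\psi$. They state complexities $\mathcal O((d_x+d_y)\epsilon^{-6})$ for nonconvex-concave (NC-C) problems and $\mathcal O(\kappa^2(d_x+d_y)\epsilon^{-2})$ for nonconvex-strongly concave (NC-SC) problems. They single out three models: no regularizer, a convex constraint, and $h=\alpha\|y\|_1$. They also ask whether dependence on the dimension is unavoidable.

Their criterion does not require a dual solution, so the cost of locating one does not answer this question. **Two questions therefore motivate this paper:**

- Can a stationary point of $\psi$ be found with $o(d_y)$ queries, even when $h$ is nonsmooth?
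- Does a known regularizer with a closed-form proximal map affect the dependence on $d_y$?

**Table 1:** Query complexity at fixed $\epsilon$, for $d_x\le d_y$. All rows but the first concern functions quadratic in $y$ (Assumption 1). $\mathrm{Log}^{(k)}$ is the $k$-fold logarithm, and $K$ is given in (4).

| Regularizer $h$ | Complexity | Range | Source |
|---|---|---|---|
| convex | $\mathcal O(d_y)$ | assumptions of [1] | [1] |
| zero | $\mathcal O(d_x^{1/K}d_y^{1-1/K})$ | | Prop. 1 |
| separable | $\mathcal O(d_y/\mathrm{Log}^{(K+1)}(d_y/d_x))$ | | Thm. 1 |
| scaled $\ell_1$ or box | $\Omega(d_y/\mathrm{Log}^{(k)}(d_y/d_x))$ | $\epsilon\le c^k$, $\sqrt{d_y}/c\le d_x\le c^kd_y$ | Thm. 2 |
| some polytope | $\Omega(d_y)$ | $\epsilon\le c$, $d_y$ large | Prop. 2 |

**Our contributions.**

- We give an algorithm for NC-SC and NC-C problems with a quadratic dual and a separable $h$. It uses $o(d_y)$ queries whenever $d_x=o(d_y)$. Its main tool transports Gaussian noise through an arbitrary scalar Lipschitz map.
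- We prove that no fixed number of logarithms works for all accuracies. For NC-SC problems, our bounds determine the number of logarithms up to a factor independent of $\epsilon$.
- We conclude that the three models of [1] have three different worst-case dependences on $d_y$.

## 2 Preliminaries and Related Work

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms. Let $\mathrm{Log}\,t=\max\{1,\ln t\}$, and let $\mathrm{Log}^{(k)}$ be its $k$-fold iterate. The map $\mathrm{clip}$ projects each coordinate onto $[-1,1]$. Total variation is denoted by TV and mutual information by $I(\cdot\,;\cdot)$. The symbols $\xi,\xi',\dots$ denote independent $N(0,I/d_y)$ vectors, and $\zeta$ denotes an independent standard Gaussian of the appropriate dimension.

### 2.2 Related Work

**ZO minimax optimization.** The noiseless upper bounds in [1, 2, 3] are linear in $d_y$. The closest lower bounds are those of Dorn et al. [4]. Their saddle-point bounds are linear in $d_y$ when a primal-dual pair must be returned. Their bound for a primal output depends on the dimensions through $\min\{d_x,d_y\}$. They leave the sharp complexity under known regularizers open. Recent first-order lower bounds [5, 6] concern the dependence on $\epsilon$.

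**Sublinear estimation.** Kong and Valiant [7] estimate a least-squares residual from $d^{1-1/k}$ samples. Bravyi et al. [8] obtain the same exponent for products of matrices. Proposition 1 adapts this idea and is included for comparison. For nonsmooth functionals of a Gaussian mean, approximation and moment matching give a single logarithmic gain [9, 10]. Our two theorems show how this effect compounds along proximal iterations.

**Techniques.** Signed kernels are used for statistical reductions in [11]. Lemma 2 makes such a kernel exactly nonnegative by allowing a small random error in the signal. Lemma 5 draws on interpolation for generalized linear models [12] and on decorrelation by Gaussian side information [13]. We also use linear decoding of one-bit measurements [14] and soft covering [15].

## 3 A Sublinear ZO Algorithm

**Assumption 1.** The parameters $0\le\mu<\ell$ and $B,D,\Delta>0$ are fixed, and

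$$f(x,y)=f_0(x)+\langle b+Px,y\rangle-\tfrac12\langle y,Ay\rangle$$

with $f_0,b,P,A$ unknown. Moreover:

1. $\nabla f_0$ is $\ell$-Lipschitz, $\|P\|\le\ell$, and $\mu I\preceq A\preceq\ell I$.
2. $g$ and $h$ are proper, closed and convex, $0\in\operatorname{dom}g$, and $0$ minimizes $h$.
3. $\psi(0)-\inf\psi\le\Delta$, and $\|\nabla f(x,0)\|\le B$ on $\operatorname{dom}g$.
4. If $\mu=0$, each $x\in\operatorname{dom}g$ has a dual maximizer of norm at most $D$.

The case $\mu>0$ is NC-SC, with $\kappa=\ell/\mu$, and the case $\mu=0$ is NC-C. In this section $h(y)=\sum_i h_i(y_i)$ is separable. Its proximal map therefore acts on each coordinate by a known $1$-Lipschitz function.

Fix $x\in\operatorname{dom}g$, and put $W=I-A/\ell$ and $b_x=(b+Px)/\ell$. Exact proximal ascent is

$$y_0=0,\qquad y_{t+1}=\operatorname{prox}_{h/\ell}(Wy_t+b_x).\tag{2}$$

**A high-level idea.** We only need $P^\top y_K$, and $P^\top$ shrinks isotropic noise by a factor $\sqrt{d_x/d_y}$. It is thus enough to know $y_K$ up to very large Gaussian noise.

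**Definition 1.** A random vector is an *$(e,\sigma)$-copy* of $y$ if it has the law of $\tilde y+\sigma\xi$, where $\tilde y$ is independent of $\xi$ and $\mathbb E\|\tilde y-y\|^2\le e^2$.

### 3.1 ZO Estimators

We have $Wy+b_x=y+\nabla_yf(x,y)/\ell$, and central differences in $y$ are exact. Hence a linear functional of $v=Wy+b_x$ or of $v=Wy$ costs at most four queries. For a standard Gaussian matrix $G\in\mathbb R^{n\times d_y}$, define

$$\mathsf M_s(v)=\frac1nG^\top Gv+\Big(s^2-\frac{d_y\|Gv\|^2}{n^2}\Big)_+^{1/2}\xi .$$

**Lemma 1.** The law of $\mathsf M_s(v)$ is within TV distance $C\|v\|\sqrt{d_y/n}/s$ of the law of $v+s\xi$, for an absolute constant $C$.

### 3.2 Update Rule of $y$

Applying the proximal map directly to a noisy copy would create a large bias. We use the following randomized map instead.

**Lemma 2.** There are absolute constants $C,C_0$ with the following property. For every $\sigma\ge1$ and every $1$-Lipschitz $F:\mathbb R\to\mathbb R$, there is a Markov kernel that, for all $z\in\mathbb R$, maps $N(z,\sigma^2)$ exactly to $\nu_z*N(0,\sigma'^2)$. Here $\sigma'=e^{C_0\sigma^2}$, and $\nu_z$ is a probability measure with $\int(u-F(z))^2\,\nu_z(du)\le C$.

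**Algorithm 1: Noisy proximal ascent**

*Input:* $x$, a depth $K$, parameters $0<\eta\le1\le L$, and $n$.

*Initialize:* $\hat y=0$, $\sigma=0$, $R=1+KB/\ell$. Repeat $K$ times:

1. Draw $\xi$ and set $\hat v=\mathsf M_{\eta L}(\eta W\xi)$.
2. Set $s=L(R+\sigma+2L)$ and $\tau=(\sigma^2+\eta^2L^2)/(2\eta)$.
3. Set $\hat z=\mathsf M_s(W(\hat y-\hat v)+b_x)+\tau\xi$ and $\sigma\leftarrow\sqrt{s^2+\tau^2}$.
4. Obtain $\hat y_i$ from $\hat z_i$ by the kernel of Lemma 2 for $\operatorname{prox}_{h_i/\ell}$, measuring both in units of $\eta/\sqrt{d_y}$. Set $\sigma\leftarrow\eta\exp(C_0\sigma^2/\eta^2)$.

*Output:* a coordinate finite-difference approximation $\hat w$ of $\nabla_xf(x,\hat y)$.

Steps 1–3 keep the noise isotropic although $W$ is unknown.

**Lemma 3.** Fix $K\ge1$ and $\delta,\beta>0$, and let $d_x\le d_y$. With $\mathcal O(d_y/\mathrm{Log}^{(K+1)}(d_y/d_x))$ queries one can compute $\hat w$ such that $\|\hat w-\nabla_xf(x,y_K)\|\le\delta$ with probability at least $1-\beta$. The implied constant does not depend on $d_x,d_y$ or $h$.

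### 3.3 Update Rule of $x$

Let $\hat w_t$ be the estimate of Lemma 3 at $x_t$. Starting from $x_0=0$, we iterate

$$x_{t+1}=\operatorname{prox}_{\eta_xg}(x_t-\eta_x\hat w_t).\tag{3}$$

## 4 Theoretical Analysis

All proofs are in the Appendix.

### 4.1 Termination Criteria

We use the criteria of [1]. Let $\psi_{1/2\ell}(x)=\min_w\{\psi(w)+\ell\|w-x\|^2\}$.

**Definition 2.** For $\mu>0$, a point $x$ is $\epsilon$-stationary if $\operatorname{dist}(0,\partial\psi(x))\le\epsilon$. For $\mu=0$, it is $\epsilon$-stationary if $\|\nabla\psi_{1/2\ell}(x)\|\le\epsilon$.

Let $\mathsf Q_\epsilon(h)$ be the smallest query budget with which a randomized algorithm returns such a point with probability at least $2/3$, for all $f,g$ satisfying Assumption 1. Queries are adaptive, may be placed anywhere, and return exact values. Computation is free.

### 4.2 Complexity Analysis for Separable Regularizers

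For $0<\epsilon\le B$, put

$$K=\lceil\kappa\ln(16\kappa B/\epsilon)\rceil\ \text{ if }\mu>0,\qquad K=\lceil50\ell^2D^2/\epsilon^2\rceil\ \text{ if }\mu=0.\tag{4}$$

**Theorem 1.** Under Assumption 1, for every separable $h$ and all $d_x\le d_y$,

$$\mathsf Q_\epsilon(h)\le C_\epsilon\,\frac{d_y}{\mathrm{Log}^{(K+1)}(d_y/d_x)},$$

where $C_\epsilon$ depends only on $\epsilon,\mu,\ell,B,D,\Delta$.

The iterated logarithm arises because each proximal step exponentiates the noise level. The next theorem shows that no algorithm avoids it.

### 4.3 Lower Bounds for the $\ell_1$ and Box Models

**Theorem 2.** There are $c,\alpha,\nu_0>0$, depending only on $\mu,\ell,B,D,\Delta$, such that the following holds. Let $h$ be $\alpha\|y\|_1/\sqrt{d_y}$ or the indicator of $\{\|y\|_\infty\le\nu_0/\sqrt{d_y}\}$. For every integer $k\ge1$, if $\epsilon\le c^k$ and $\sqrt{d_y}/c\le d_x\le c^kd_y$, then

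$$\mathsf Q_\epsilon(h)\ge c\,\frac{d_y}{\mathrm{Log}^{(k)}(d_y/d_x)}.$$

For fixed parameters with $\mu>0$, Theorems 1 and 2 both have $\Theta(\log(1/\epsilon))$ logarithms.

The constant in Theorem 2 does not depend on $k$. We may therefore take $k=\log^*d_y$, the number of logarithms needed to reduce $d_y$ to $1$. For large $d_y$ and $d_x=\lceil\sqrt{d_y}/c\rceil$, this shows that $\Omega(d_y)$ queries are necessary already at accuracy $c^{\log^*d_y}$. The lower bounds also apply to every larger class of smooth functions.

**Key technical challenges.** The hard instance encodes its solution in several layers, which the dual optimality conditions decode one at a time. Each layer must reduce the observer's signal-to-noise ratio exponentially. We achieve this by multiplying signs by the following mask.

**Lemma 4.** For each integer $r\ge5$ there is an integer-valued random variable $X$ such that $|X|\ge1$, $\mathbb EX^4\le C$ and $\mathbb E\operatorname{sign}X\ge1/C$, with $C$ absolute, and

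$$\mathrm{TV}(X/r^2+\zeta,\,-X/r^2+\zeta)\le e^{-r}.$$

To repeat the masking, we turn the masked vector back into signs by random one-bit measurements. The next lemma bounds what a fraction of these signs can reveal.

**Lemma 5.** Let $(\theta,S,u)$ have any joint law with $\theta$ finitely valued and $\|u\|=1$. Given these variables, draw $O_j=(G_j,o_j)$ independently for $j\le m$, as follows. The vector $G_j$ is standard Gaussian. Independently of $G_j$, $o_j=0$ with probability $1-\delta$. Otherwise $o_j\in\{\pm1\}$ has mean $\frac12\sin\langle G_j,u\rangle$. Then

$$I(\theta;S,O_1,\dots,O_m)\le I(\theta;S,\sqrt{2m\delta}\,u+\zeta)+3\sqrt m.$$

### 4.4 Comparison with the Other Models

**Proposition 1.** Under Assumption 1 with $h\equiv0$ and $d_x\le d_y$, we have $\mathsf Q_\epsilon(0)\le C_\epsilon d_x^{1/K}d_y^{1-1/K}$.

**Proposition 2.** There is $c>0$, depending only on the parameters of Assumption 1, such that for all large $d_y$ the indicator $h$ of some polytope satisfies $\mathsf Q_\epsilon(h)\ge cd_y$ for all $d_x\ge1$ and $\epsilon\le c$.

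Thus the $\ell_1$ penalty removes the polynomial saving, and Theorem 1 does not extend to all convex $h$.

## 5 Conclusions and Future Work

For a quadratic dual, the linear dependence on $d_y$ in [1] can be improved for every separable regularizer. For the $\ell_1$ and box models, in the range of Theorem 2, the possible gain is an iterated logarithm.

Theorem 1 identifies an information-theoretic limit and is not a practical speedup. It does not cover stochastic oracles or nonquadratic duals, and we have not optimized $C_\epsilon$. It remains open whether Theorem 2 holds for $d_x\ll\sqrt{d_y}$. In the NC-C case, we locate the number of logarithms only between $\Omega(\log(1/\epsilon))$ and $\mathcal O(\epsilon^{-2})$.

## Appendix A: Proofs of the Upper Bounds

Throughout the appendices, $p=d_x$ and $d=d_y$.

### A.1 Proof of Lemma 1

Let $\omega=\|v\|\sqrt{d/n}/s$. We may assume $0<\omega\le1$. The variable $\rho=\|Gv\|^2/(n\|v\|^2)$ has mean $1$ and variance $2/n$.

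Condition on $Gv$. If $\rho\omega^2\le1/2$, the output is Gaussian with mean $\rho v$ and covariance

$$\frac{s^2}d\Big(I-\rho\omega^2\frac{vv^\top}{\|v\|^2}\Big).$$

This law differs from the target only along $v$, so their TV distance is at most $|\rho-1|\sqrt n\,\omega+C\rho\omega^2$. Take expectations and use $\Pr(\rho\omega^2>1/2)\le2\omega^2$. ∎

### A.2 Proof of Lemma 2

Let $\varphi_t$ be the density of $N(0,t)$.

*Deconvolution.* Let $U$ be a sum of four independent uniform variables on $[-1,1]$, so that $\mathbb E\cos(Uv)=(\sin v/v)^4$. Define

$$w(v)=Z^{-1}\Big(\frac{\sin v}{v}\Big)^4\varphi_{2\sigma^2}(v),\qquad \tilde w(v)=Z^{-1}\,\mathbb E\big[e^{\sigma^2U^2}\cos(2Uv)\big]\varphi_{\sigma^2}(v),$$

where $Z$ makes $w$ a probability density. Then $1/(C\sigma)\le Z\le1$, and hence $\int v^2w(v)\,dv\le C$.

For independent $V_1,V_2\sim N(0,\sigma^2)$ we have $\mathbb E[e^{2iuV_1}\mid V_1+V_2=v]=e^{iuv-\sigma^2u^2}$. It follows that $\tilde w*\varphi_{\sigma^2}=w$, and so $\int\tilde w=1$. Also $|\tilde w|\le V\varphi_{\sigma^2}$, where $V=e^{16\sigma^2}/Z$.

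*A slowly varying output density.* Let $\pi_0=\sigma'^{-2}$. Let $S$ equal $\sigma'$ times a standard Laplace variable with probability $\pi_0$, and $0$ otherwise. Then $\mathbb ES^2=2$. Let $q$ be the density of $S+\sigma'\zeta$.

In units of $\sigma'$, this density is $q_1=(1-\pi_0)\varphi_1+\pi_0l$, where $l$ is the Laplace density convolved with $\varphi_1$. We have $|l'|\le l$ and $l(t)\ge e^{-|t|}/4$. Since $\min\{1,u\}\le u^{1/4}$,

$$\frac{|q_1'(t)|}{q_1(t)}\le1+|t|\min\Big\{1,\frac{4e^{|t|}\varphi_1(t)}{\pi_0}\Big\}\le C\pi_0^{-1/4}.$$

Thus $\ln q$ is $\gamma$-Lipschitz with $\gamma=C/\sqrt{\sigma'}$. For $C_0$ large, $\gamma\le1/(2V\sigma)$.

*The kernel.* On input $\hat z$, sample $t$ from

$$k(t\mid\hat z)=\int\tilde w(v)\,q(t-F(\hat z+v))\,dv.$$

This function integrates to $1$. It is nonnegative because $F$ is $1$-Lipschitz, which gives

$$\Big|\frac{k(t\mid\hat z)}{q(t-F(\hat z))}-1\Big|\le V\,\mathbb E\big(e^{\gamma\sigma|\zeta|}-1\big)\le2V\gamma\sigma\le1.$$

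Averaging over $\hat z\sim N(z,\sigma^2)$ yields $\int w(v)\,q(t-F(z+v))\,dv$. So the claim holds with $\nu_z$ the law of $F(z+v)+S$, where $v\sim w$ is independent of $S$. ∎

### A.3 Proof of Lemma 3

First consider the ideal process, in which every $\mathsf M_s(v)$ is exactly $v+s\xi$.

Suppose $\hat y=\tilde y+\sigma\xi'$ is an $(e,\sigma)$-copy of $y_t$. Then

$$\hat z=W\tilde y+b_x+\big[\sigma W\xi'-\eta LW\xi''+(\tau I-\eta W^2)\xi+s\xi'''\big].$$

The bracket is a centered Gaussian independent of $\tilde y$. Its covariance, multiplied by $d$, is

$$(\sigma^2+\eta^2L^2-2\tau\eta)W^2+(s^2+\tau^2)I+\eta^2W^4.$$

The first term vanishes by the choice of $\tau$. We absorb the last term into the signal. Hence $\hat z$ is an $(e+\eta,\sqrt{s^2+\tau^2})$-copy of $Wy_t+b_x$.

Apply Lemma 2 conditionally on the signal. Since the proximal map is nonexpansive, the new $\hat y$ is a copy of $y_{t+1}$ with error $e+C\eta$, where $C$ is absolute.

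Let $\sigma_t$ be the noise level after $t$ rounds. As $P$ has rank at most $p$,

$$\big(\mathbb E\|P^\top(\hat y-y_K)\|^2\big)^{1/2}\le\ell\big(CK\eta+\sigma_K\sqrt{p/d}\big).\tag{5}$$

Choose $\eta$ so that $(CK+1)\eta\le\min\{1,\delta\sqrt\beta/(4\ell)\}$.

*Growth of the noise.* We have $\sigma_{t+1}\le\exp(C'(\sigma_t+L)^4)$, with $C'$ independent of $L,p,d$. Therefore $(\sigma_{t+1}+L)^5\le\exp((\sigma_t+L)^5)$ whenever $L$ exceeds a dimension-free constant $L_0>1$.

Set $L=(\mathrm{Log}^{(K)}(d/p))^{1/5}$. If $L\le L_0$, compute (2) exactly with $\mathcal O(d)$ queries, which is within the claimed budget. Otherwise $\sigma_K\le(d/p)^{1/5}$. Enlarging $L_0$ if necessary gives $\sigma_K\sqrt{p/d}\le\eta$.

By (5) and Markov's inequality, the error then exceeds $\delta/2$ with probability at most $\beta/4$. The final finite differences use $p+1$ queries and, with a small step, add error at most $\delta/2$.

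*The actual process.* Since $\|y_t\|\le tB/\ell$, every call $\mathsf M_s(v)$ in the ideal process has $\mathbb E\|v\|\le s/L$. Couple the two processes call by call. By Lemma 1 they differ with probability at most $2KC\sqrt{d/n}/L$. This is at most $\beta/2$ for some $n=\mathcal O(d/L^2)$.

The total cost is $\mathcal O(n+p)$. The lemma follows from $\mathrm{Log}\,t\le3t^{2/5}$ and $\mathrm{Log}\,t\le t$ for $t\ge1$. ∎

### A.4 Proof of Theorem 1

In both cases the number $T$ of outer steps is dimension-free. We use Lemma 3 with $\beta=1/(6T)$ and argue on the event that all estimates are accurate.

*NC-SC.* The function $\Phi$ is $L_\Phi$-smooth with $L_\Phi=(1+\kappa)\ell$. The maximizer has norm at most $B/\mu$, and (2) contracts by $1-1/\kappa$. By (4), $\|\nabla_xf(x,y_K)-\nabla\Phi(x)\|\le\epsilon/16$.

Take $\delta=\epsilon/16$ and $\eta_x=1/L_\Phi$, and put $\mathcal G_t=L_\Phi(x_t-x_{t+1})$. The optimality condition for (3) and the descent lemma give

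$$\operatorname{dist}(0,\partial\psi(x_{t+1}))\le2\|\mathcal G_t\|+\frac\epsilon8,\qquad \psi(x_t)-\psi(x_{t+1})\ge\frac1{L_\Phi}\Big(\frac{\|\mathcal G_t\|^2}2-\frac{\epsilon\|\mathcal G_t\|}8\Big).$$

Return $x_{t+1}$ once $\|\mathcal G_t\|\le3\epsilon/8$. This happens within $T=1+\lceil43L_\Phi\Delta/\epsilon^2\rceil$ steps.

*NC-C.* Proximal ascent has objective error at most $\ell D^2/(2K)\le\epsilon^2/(100\ell)$ [16, Theorem 3.1]. Nonexpansiveness gives $\|y_K\|\le2D$. Take $\delta=\epsilon/20$. We follow the argument of [17].

Restricting the maximum to $\|y\|\le D$ leaves $\psi$ unchanged and expresses $\Phi$ as $f_0$ plus a convex $\ell D$-Lipschitz function. Let $\bar x$ attain $\psi_{1/2\ell}(x_t)$, and put $r=x_t-\bar x$. Then $2\ell r-\bar v\in\partial g(\bar x)$ for a subgradient $\bar v$ of this $\Phi$ at $\bar x$. Moreover, $\|\hat w_t-\bar v\|\le\Gamma:=2B+3\ell D+\epsilon$.

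Add the subgradient inequality at $\bar x$ to the approximate one at $x_t$:

$$\langle\hat w_t-\bar v,r\rangle\ge-\ell\|r\|^2-\delta\|r\|-\frac{\epsilon^2}{100\ell}\ge-\frac54\ell\|r\|^2-\frac{\epsilon^2}{80\ell}.$$

Since $\bar x=\operatorname{prox}_{\eta_xg}(\bar x+\eta_x(2\ell r-\bar v))$, for $\eta_x\le1/(8\ell)$ we get

$$\|x_{t+1}-\bar x\|^2\le\|(1-2\ell\eta_x)r-\eta_x(\hat w_t-\bar v)\|^2\le(1-\ell\eta_x)\|r\|^2+\frac{\eta_x\epsilon^2}{40\ell}+\eta_x^2\Gamma^2.$$

Use $\psi_{1/2\ell}(x_{t+1})\le\psi(\bar x)+\ell\|x_{t+1}-\bar x\|^2$ and $\nabla\psi_{1/2\ell}(x_t)=2\ell r$. Summing over $t$ gives

$$\frac1T\sum_{t<T}\|\nabla\psi_{1/2\ell}(x_t)\|^2\le\frac{4\Delta}{\eta_xT}+\frac{\epsilon^2}{10}+4\ell\eta_x\Gamma^2.$$

Choose $\eta_x$ and then $T$ so that the right side is at most $\epsilon^2/6$. A uniformly chosen iterate succeeds with overall probability at least $(5/6)^2>2/3$. ∎

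### A.5 Proof of Proposition 1

Replace the loop of Algorithm 1 by $\hat y_{t+1}=\mathsf M_{s_t}(W\hat y_t+b_x)$, where $\sigma_0=0$, $s_t=L(R+\sigma_t)$ and $\sigma_{t+1}=\sigma_t+s_t$. In the ideal process, $\hat y_K-y_K$ is a centered Gaussian with covariance at most $\sigma_K^2I/d$, and $\sigma_K\le R(2L)^K$.

Take $L=c'(d/p)^{1/(2K)}$ with $c'$ small, and use exact iterations if $L<1$. Sections A.3 and A.4 now apply with $n=\mathcal O(d/L^2)=\mathcal O(p^{1/K}d^{1-1/K})$. ∎

## Appendix B: Proofs of the Lower Bounds

In this appendix, $C$ denotes absolute constants.

### B.1 Proof of Lemma 4

For $1\le j\le r$, let $\lambda_j=\prod_{i\le r,\,i\ne j}(1-j^4/i^4)^{-1}$. These are the Lagrange weights at $0$ for the nodes $j^4$. Hence $\sum_j\lambda_jj^{4i}=0$ for $1\le i<r$.

The sign of $\lambda_j$ is $(-1)^{j-1}$, and $\lambda_1\ge1$. Extending the product to all $i\ne j$ increases $|\lambda_j|$. The identity $\prod_{i\ge1}(1-t^4/i^4)=\sin(\pi t)\sinh(\pi t)/(\pi t)^2$ therefore gives

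$$|\lambda_j|\le\frac{4\pi j}{\sinh\pi j}.$$

Let $X=(-1)^{j-1}j^2$ with probability $|\lambda_j|j^2/Z$, where the normalizer satisfies $1\le Z\le C$. Then $\mathbb EX^4\le C$, and

$$Z\,\mathbb E\operatorname{sign}X\ge1-\sum_{j\text{ even}}\frac{4\pi j^3}{\sinh\pi j}>\frac12.$$

All odd moments of $X$ up to order $2r-3$ vanish, and $|X|\le r^2$. Expand the two densities in Hermite polynomials and apply Cauchy–Schwarz:

$$\mathrm{TV}^2\le\sum_{j\text{ odd}}\frac{(\mathbb E(X/r^2)^j)^2}{j!}\le\frac2{(2r-1)!}\le e^{-2r}.\qquad∎$$

### B.2 Proof of Lemma 5

We may assume $\delta>0$. Let $\mathcal D=(S,O_1,\dots,O_i,\sqrt\tau u+\zeta)$ and $J_i(\tau)=I(\theta;\mathcal D)$. Let $\bar u_0,\Sigma_0$ be the mean and covariance of $u$ given $\mathcal D$. Let $\bar u_1,\Sigma_1$ be those given $(\mathcal D,\theta)$.

We use two identities for the Gaussian observation of a bounded vector with posterior covariance $\Sigma$ [18, 19]:

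$$\frac d{d\tau}I(u;\sqrt\tau u+\zeta)=\frac12\mathbb E\operatorname{tr}\Sigma,\qquad\frac d{d\tau}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|_F^2.$$

Applied conditionally, with and without $\theta$, they give

$$J_i'=\tfrac12\mathbb E\|\bar u_1-\bar u_0\|^2\in[0,\tfrac12],\qquad\int_0^\infty\mathbb E\|\Sigma_j\|_F^2\,d\tau\le1\quad(j=0,1).\tag{6}$$

*The effect of one measurement.* Let $s_0(G)$ and $s_1(G)$ be the two posterior means of $\sin\langle G,u\rangle$. Bounding KL divergence by $\chi^2$ divergence gives

$$J_{i+1}-J_i\le\frac\delta3\,\mathbb E(s_1(G)-s_0(G))^2.$$

For unit vectors, $\mathbb E_G\sin\langle G,u\rangle\sin\langle G,u'\rangle=\mathsf k(\langle u,u'\rangle)$, where $\mathsf k(t)=e^{-1}\sinh t$. Thus $\mathbb E_G(s_1-s_0)^2$ is a combination, with coefficients $1,-2,1$, of expectations of $\mathsf k$ at inner products of independent posterior samples.

The variance of such an inner product is at most the sum of the two covariance operator norms. Also $|\mathsf k''|\le1/2$ on $[-1,1]$. Replacing each inner product by its mean therefore costs at most $\|\Sigma_0\|+\|\Sigma_1\|$ in total. What remains is

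$$e^{-1}\sum_{j\text{ odd}}\frac{\|\bar u_1^{\otimes j}-\bar u_0^{\otimes j}\|^2}{j!}\le e^{-1}\sum_{j\text{ odd}}\frac{j^2}{j!}\,\|\bar u_1-\bar u_0\|^2=\|\bar u_1-\bar u_0\|^2.$$

Consequently,

$$J_{i+1}\le J_i+\delta\big(J_i'+\mathbb E\|\Sigma_0\|_F+\mathbb E\|\Sigma_1\|_F\big).\tag{7}$$

*Interpolation.* Put $T=m\delta$ and $\bar J_i(t)=T^{-1}\int_t^{t+T}J_i$. By (6), $|\bar J_i''|\le1/(2T)$, and each covariance term in (7) has average at most $T^{-1/2}$ over such a window. Hence

$$\bar J_{i+1}(t)\le\bar J_i(t+\delta)+\frac{\delta^2}{4T}+\frac{2\delta}{\sqrt T}.$$

Iterating $m$ times and using monotonicity in $\tau$,

$$J_m(0)\le\bar J_m(0)\le\bar J_0(T)+\frac\delta4+2\sqrt T\le J_0(2T)+3\sqrt m.\qquad∎$$

### B.3 Proof of Theorem 2

We choose, in order, a small absolute constant $\phi\le1/64$, a large integer $\Lambda$ depending on $\phi$ and $\mu/\ell$, a large $r_0\ge10$, and small constants $\nu_0$ and $c$. Let $a^2=8\sup_r\mathbb EX^2$, with $X$ as in Lemma 4. Then $a>2$ is absolute.

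**Step 1: The hidden vectors.** Put $q=k+1$. Let $m$ be the largest multiple of $p$ with $2\Lambda^{q+1}m\le d$. It is positive because $p\le c^kd$. Set $m_t=\Lambda^{q+1-t}m$ for $0\le t\le q+1$. Then $\sum_tm_t\le d$ and $m_0\ge d/4$. Define

$$r_1=\lceil r_0\,\mathrm{Log}^{(q)}(d/p)\rceil,\qquad r_{t+1}=\lceil10e^{r_t/10}\rceil,\qquad\tau_t=m_t/r_t^4.$$

For $r_0$ large,

$$2m_te^{-r_t}\le\tau_{t+1},\qquad r_{q+1}\ge10d/p.\tag{8}$$

Let $\theta$ be uniform on $\{\pm p^{-1/2}\}^p$. Let $J:\mathbb R^p\to\mathbb R^m$ be the isometry that repeats each coordinate $m/p$ times and rescales. Set $u_{q+1}=J\theta$. For $t=q,\dots,1$:

1. Draw a standard Gaussian $G_t\in\mathbb R^{m_t\times m_{t+1}}$, with rows $G_{tj}$.
2. Draw conditionally independent signs $\varsigma_{tj}$ with means $\frac12\sin\langle G_{tj},u_{t+1}\rangle$.
3. Draw independent masks $X_{tj}$ from Lemma 4 with $r=r_t$.
4. Set $z_{tj}=\varsigma_{tj}X_{tj}$ and $u_t=z_t/\|z_t\|$.

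Finally, draw standard Gaussian $w\in\mathbb R^{m_0}$ and $Z\in\mathbb R^{m_1\times m_0}$, and set $M=u_1w^\top+Z$.

**Step 2: Linear decoders.** Let $\gamma_t=\mathbb E\operatorname{sign}(X_{t1})/(2\sqrt e)\ge1/C$ for $t\ge1$, and let $\gamma_0=\mathbb E[w_1\operatorname{clip}w_1]$. Define

$$\bar v_t=a\sqrt{m_t}\,u_t,\qquad W_t=\frac{a\sqrt{m_{t+1}}}{\gamma_tm_t}G_t^\top.$$

Gaussian integration by parts gives $\mathbb E[W_t\operatorname{sign}u_t\mid u_{t+1}]=\bar v_{t+1}$. With probability at least $1-C\sum_t1/m_t\ge0.9$, the following hold for all $t$:

- **(E1)** Every entry of $\bar v_t$ has magnitude at least $2$.
- **(E2)** $\|W_t\|\le C/\sqrt\Lambda$ and $\|W_t\operatorname{sign}u_t-\bar v_{t+1}\|\le C\sqrt{m_{t+1}/\Lambda}$.
- **(E3)** $\|W_tv\|\le C\big(\Lambda^{-1/2}+\phi\sqrt{\ln(e/\phi)}\big)\sqrt{m_{t+1}}$ for every $v\in[-2,2]^{m_t}$ with at most $\phi m_t$ nonzero entries.
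- **(E4)** $\|w\|,\|M\|\le C\sqrt{m_0}$, and both $Mw/m_0$ and $M\operatorname{clip}(w)/(\gamma_0m_0)$ are within $C/\sqrt\Lambda$ of $u_1$.

These follow from Chebyshev's inequality and two standard facts [20]. First, an $i\times j$ standard Gaussian matrix has norm at most $\sqrt i+\sqrt j+s$ except with probability $2e^{-s^2/C}$. Second, the average of $i$ i.i.d. vectors in $\mathbb R^j$ with sub-Gaussian norm $\mathcal O(1)$ is within $C\sqrt{j/i}$ of its mean except with probability $e^{-j}$.

Specifically, (E1) follows from $\|z_t\|^2\le a^2m_t/4$, and (E2) from the two facts. For (E3), apply the first fact to each of the at most $(e/\phi)^{\phi m_t}$ sets of rows. For (E4), use also that $Z$ is independent of $w$.

**Step 3: The instances.** Write $y=(y_0,y')$ with $y'=(y_1,\dots,y_{q+1})$ and $y_t\in\mathbb R^{m_t}$. Each unused coordinate $y_i$ only contributes $-y_i^2/2$.

Let $N$ be the symmetric matrix acting on $y'$ whose only nonzero blocks are $N_{t+1,t}=W_t$ and their transposes, for $1\le t\le q$. Let $H=I-N$, and let $E_t$ denote the embedding of block $t$. Let $g$ be the indicator of $\|x\|\le\sqrt{m/\Lambda}$.

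For the box $[-1,1]^d$, take $W_0=a\sqrt{m_1}M/(\gamma_0m_0)$ and

$$\bar f=\langle w,y_0\rangle-\tfrac12\|y_0\|^2+\langle W_0y_0,y_1\rangle-\tfrac12\langle y',Hy'\rangle+\langle Jx,y_{q+1}\rangle.$$

For $h=\|\cdot\|_1$, take $W_0=M/(\Lambda\sqrt{m_0})$ and

$$\bar f=a\sqrt\Lambda\langle w,y_0\rangle-\tfrac12\|y_0\|^2+\langle H^{-1}E_1W_0y_0,y'\rangle-\tfrac12\langle y',H^{-1}y'\rangle+\langle Jx,y_{q+1}\rangle.$$

The matrix $H$ is almost surely invertible. In Steps 3–5 we assume (E1)–(E4). The dual Hessian is then within $C/\sqrt\Lambda$ of $-I$ in both cases.

Fix $x\in\operatorname{dom}g$ and let $y$ be the dual maximizer. We claim that there are vectors $s,v,\beta$ with

$$s=\operatorname{clip}v,\quad v=\beta+Ns,\quad\|\beta_1-\bar v_1\|\le C\sqrt{m_1/\Lambda},\quad\|\beta_t\|\le C\sqrt{m/\Lambda}\ \ (t\ge2).\tag{9}$$

*Box.* Take $s=y'$ and $\beta=E_1W_0y_0+E_{q+1}Jx$. Optimality gives $s=\operatorname{clip}(\beta+Ns)$ and $y_0=\operatorname{clip}(w+W_0^\top y_1)$. Since $\|W_0\|\le C/\sqrt\Lambda$ and $\|y_1\|\le\sqrt{m_1}$, (E4) yields (9).

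*$\ell_1$ penalty.* Take $\beta=E_1W_0y_0+HE_{q+1}Jx$. Optimality gives $y'=\beta-Hs$ for some $s\in\partial\|y'\|_1$. This inclusion means $s=\operatorname{clip}(s+y')$, and $s+y'=\beta+Ns$.

Strong concavity gives $\|y\|\le C\Lambda\sqrt{m_1}$, and $\|W_0\|\le C/\Lambda$. The optimality condition for $y_0$ then gives $\|y_0-a\sqrt\Lambda w\|\le C\sqrt{m_0}$. Since $a\sqrt\Lambda W_0w=a\sqrt{m_1}Mw/m_0$, (E4) again yields (9).

**Step 4: Decoding errors do not accumulate.** We show by induction that

$$\|v_t-\bar v_t\|\le\sqrt{\phi m_t}\qquad(1\le t\le q+1).\tag{10}$$

Because $\|s\|_\infty\le1$, the feedback $W_t^\top s_{t+1}$ into block $t$ has norm at most $C\sqrt{m_t}/\Lambda$. With (9), this proves (10) for $t=1$.

Suppose (10) holds for $t$. By (E1), $s_t$ equals $\operatorname{sign}u_t$ outside at most $\phi m_t$ coordinates. Then (E2), (E3) and (9) give

$$\|v_{t+1}-\bar v_{t+1}\|\le C\big(\Lambda^{-1/2}+\phi\sqrt{\ln(e/\phi)}\big)\sqrt{m_{t+1}}.$$

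This is at most $\sqrt{\phi m_{t+1}}$ for $\phi$ small and $\Lambda$ large. These choices do not depend on $q$.

**Step 5: A stationary point reveals $\theta$.** The block $y_{q+1}$ equals $\operatorname{clip}v_{q+1}$ for the box and $v_{q+1}-\operatorname{clip}v_{q+1}$ for the penalty. Both maps are nonexpansive, and $\bar v_{q+1}$ has entries $\pm a$. Since $\nabla\Phi(x)=J^\top y_{q+1}$, (10) gives

$$\|\nabla\Phi(x)-a'\sqrt m\,\theta\|\le\sqrt m/8\quad\text{on }\operatorname{dom}g,$$

where $a'=1$ for the box and $a'=a-1$ for the penalty.

Suppose $\operatorname{dist}(0,\partial\psi(x))\le\sqrt m/8$. Then some normal vector $tx$ of the ball, with $t\ge0$, satisfies $\|tx+a'\sqrt m\theta\|\le\sqrt m/4$. So $x$ is on the boundary, and the angle between $-x$ and $\theta$ is at most $\arcsin(1/4)$.

Now set $f(x,y)=\lambda\nu^2\bar f(x/\nu,y/\nu)$ with $\lambda=(\ell+\mu)/2$ and $\nu=\nu_0/\sqrt d$, and rescale $g,h$ in the same way. This gives the regularizers of the theorem, with $\alpha=\lambda\nu_0$. For large $\Lambda$, the spectrum of $A$ lies in $[\mu,\ell]$.

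Before scaling, $\nabla\bar f(x,0)$ and the maximizer have norm at most $C\sqrt{\Lambda d}$, and the primal gap is at most $Cd$. Hence Assumption 1 holds for small $\nu_0$.

Since $\nu\sqrt m\ge\frac12\nu_0\Lambda^{-(q+1)/2}$, the condition $\epsilon\le c^k$ ensures

$$\epsilon\le\lambda\nu\sqrt m/8,\qquad\epsilon/(2\ell)\le\tfrac14\nu\sqrt{m/\Lambda}.$$

Under the Moreau criterion, the output is within $\epsilon/(2\ell)$ of a point with $\operatorname{dist}(0,\partial\psi)\le\epsilon$. Under either criterion, a successful output $\hat x$ therefore satisfies

$$\langle-\hat x/\|\hat x\|,\theta\rangle\ge\cos(2\arcsin\tfrac14)>\tfrac12.\tag{11}$$

**Step 6: Adaptive queries reduce to one Gaussian observation.** Suppose an algorithm succeeds with $n\le\tau_1/100$ queries. Give it $G_1,\dots,G_q$ for free. Each query can then be answered from $\langle w,y_0\rangle$ and $My_0$.

Orthonormalize the successive vectors $y_0$, padding to $n$ directions. Given $\theta$, $u_1$ and the $G_t$, the columns $(w_j,M_j)$ are i.i.d. centered Gaussian vectors. By rotation invariance, the responses in adaptively chosen orthonormal directions are again i.i.d. They have the form $(\omega_j,\omega_ju_1+\zeta_j)$ with $\omega_j\sim N(0,1)$.

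Given the $\omega_j$, a sufficient statistic is $\sqrt\tau u_1+\zeta$, where $\tau=\sum_j\omega_j^2$. The event $\tau\le\tau_1$ has probability at least $0.99$ and is independent of $(\theta,u_1,G_1,\dots,G_q)$. Conditionally on it, (11) holds with probability at least $0.9\cdot\frac23-0.01>\frac12$.

Define

$$I_t=I(\theta;G_t,\dots,G_q,\sqrt{\tau_t}u_t+\zeta).$$

An output independent of $\theta$ satisfies (11) with probability at most $e^{-p/8}$, by Hoeffding's inequality. Data processing therefore gives

$$I_1\ge p/16-\ln2.\tag{12}$$

**Step 7: Passing through the layers.** The variable $\|z_t\|^2$ is a positive integer with mean at most $Cm_t$, so its entropy is at most $\ln(Cm_t)$. Given this variable, $\sqrt{\tau_t}u_t+\zeta$ can be simulated from $z_t/r_t^2+\zeta$, because $\|z_t\|\ge\sqrt{m_t}$.

The coordinates of $z_t/r_t^2+\zeta$ arise from the signs $\varsigma_{tj}$ through independent channels. By Lemma 4, the two output laws of each channel share a component of mass $1-e^{-r_t}$. So the vector can be simulated by an observer who is shown each sign independently with probability $e^{-r_t}$.

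Apply Lemma 5 with $S=(G_{t+1},\dots,G_q)$, $u=u_{t+1}$ and $\delta=e^{-r_t}$. By (8),

$$I_t\le I_{t+1}+3\sqrt{m_t}+\ln(Cm_t).$$

Also $I_{q+1}\le\tau_{q+1}/2\le10^{-4}p$ by (8). The $m_t$ decrease geometrically, so $I_1\le10^{-4}p+C\sqrt d$. This contradicts (12) when $p\ge\sqrt d/c$ and $c$ is small.

Hence $n>\tau_1/100\ge d/(400\Lambda r_1^4)$. Finally, $(\mathrm{Log}\,t)^4\le5t$ for $t\ge1$, which gives $r_1^4\le5(2r_0)^4\,\mathrm{Log}^{(k)}(d/p)$. ∎

### B.4 Proof of Proposition 2

Here we write $d=d_y-1$. Put $M=\lceil e^{d/1000}\rceil$ and $n=\lfloor d/8000\rfloor$. Draw $c_1,\dots,c_M$ independently from $N(0,I/d)$. With probability $1-o(1)$, all $\|c_i\|^2$ lie in $[0.9,1.1]$.

With $\xi\sim N(0,I/d)$, consider the null hypothesis $b=\xi$ and the alternative $b=(c_i+\xi)/\sqrt2$ with $i$ uniform.

*The hypotheses are hard to distinguish.* Consider $n$ adaptive orthonormal linear measurements of $b$, with matrix $V$ and answers $z$. The likelihood ratio is $M^{-1}\sum_iL_i(V,z)$, where

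$$L_i(V,z)=2^{n/2}\exp\big(d\|z\|^2/2-d\|z-Vc_i/\sqrt2\|^2\big).$$

Fix $(V,z)$ with $d\|z\|^2\le2n$. The $L_i$ are independent, have mean $1$, and lie in $[0,e^{2n}]$. By Hoeffding's inequality, their average is below $0.95$ with probability at most $\exp(-e^{d/2000}/200)$.

When all $\|c_i\|\le2$, the average is $e^{\mathcal O(d)}$-Lipschitz in $(V,z)$. A union bound over a net of size $e^{\mathcal O(d^3)}$ lets us fix the $c_i$ so that the average is at least $0.9$ for all such $(V,z)$. Under the null, $d\|z\|^2\le2n$ with probability $1-o(1)$. Thus the two transcript laws are within TV distance $0.1+o(1)$, for every algorithm.

*A stationary point distinguishes them.* With probability $1-o(1)$, we have $\|b\|\le2$, and $\max_i\langle b,c_i\rangle$ is at most $1/5$ under the null and at least $3/5$ under the alternative.

Write $y=(y',y_\star)$. Let $h$ be the indicator of the convex hull of $(0,0)$, $(0,-1)$ and the points $(c_i,1)$. Let $g$ be the indicator of the segment $[-1,1]e_1$, and set

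$$\bar f=\Gamma\big(\langle b,y'\rangle-y_\star/5\big)+x_1y_\star-\tfrac12\|y\|^2.$$

Consider the linear form in parentheses. Under the null, its value at $(0,-1)$ exceeds its value at every other listed point by at least $1/5$. Under the alternative, its value at some $(c_i,1)$ exceeds its values at $(0,0)$ and $(0,-1)$ by at least $1/5$.

The other terms of $\bar f$ are bounded on the domain. So for a large absolute $\Gamma$, the derivative $\partial\Phi/\partial x_1=y_\star$ is at most $-1/2$ on the whole segment under the null, and at least $1/2$ under the alternative.

Rescale as in Step 5, now with a small constant $\nu$, so that Assumption 1 holds. For $\epsilon\le c$, the sign of the first coordinate of an $\epsilon$-stationary point identifies the hypothesis. Each query reveals one linear measurement of $b$. Success with $n$ queries would thus force TV distance at least $1/3-o(1)$, a contradiction. ∎
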